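# A SHORT REGRET ANALYSIS OF UCB-GS IN CENTRALIZED MATCHING MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a centralized matching market with bandit feedback, the UCB-GS policy runs Gale–Shapley on the players' optimistic rankings in every round. Anonymous (2026) recently bounded its player-pessimal stable regret by $O(K\log T/\Delta+N^2\log T/\Delta^2)$. Here $N$ is the number of players, $K$ the number of arms, $T$ the horizon, and $\Delta$ the smallest reward gap within any player's top $\min\{N+1,K\}$ arms. That proof builds a family of stable matchings in an auxiliary market and takes their lattice join. We give a shorter, elementary proof, which follows one path of players and compares the sizes of two sets. It needs only two blocking arms per player, and so it gives the stronger bound $O(K\log T/\Delta+N\log T/\Delta^2)$ for arbitrary strict preferences. The same bound follows for many-to-one markets.

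## 1 INTRODUCTION

Stable matching is the standard model for assigning workers to firms and students to schools (Gale & Shapley, 1962; Roth & Sotomayor, 1990). When one side must discover its preferences by trial, the assignment problem becomes a bandit problem. Liu et al. (2020) modeled the learning side as players and the other side as arms. Their UCB-GS policy applies the Gale–Shapley (GS) algorithm to upper confidence bound (UCB) rankings. It guarantees each player logarithmic regret against that player's worst stable partner.

The leading term in their bound is proportional to $NK$. Kong et al. (2024) lowered this factor to $N$ under a restriction on preferences called the α-condition. For general markets, the main theorem of Anonymous (2026, Theorem 8) lowers it to $N^2$. That paper leaves open whether the square is needed.

The difficult part of their proof is to show that few arms need to be considered. It restricts the market to $N$ arms and converts each matching in a residual class into a stable matching of the restricted market, using a construction of Blum et al. (1997). It then joins all these matchings by the lattice theorem and extracts one further arm from a blocking pair of the join. We show that a suitable arm can be read directly from the player-pessimal stable matching.

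This paper makes three contributions. (1) We prove the theorem without the restricted market, the conversion, or the join. The argument occupies Appendix B, and Appendix A supplies the usual UCB estimate. (2) With no additional step, the proof replaces $N^2$ by $N$, which answers the question above. (3) The standard reduction to seats gives the same bound in many-to-one markets. Table 1 compares the results.

Table 1: Player-pessimal stable regret of UCB-GS.

| | Market | Regret bound |
|---|---|---|
| Liu et al. (2020) | One-to-one | $O(NK\log T/\Delta_{\rm all}^2)$ |
| Kong et al. (2024) | One-to-one, α-condition | $O(N\log T/\Delta^2+K\log T/\Delta)$ |
| Anonymous (2026) | One-to-one | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ |
| Anonymous (2026) | Many-to-one | $O(N\min\{N,K\}\log T/\Delta^2+K\log T/\Delta)$ |
| This work | One-to-one and many-to-one | $O(N\log T/\Delta^2+K\log T/\Delta)$ |

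Here $\Delta_{\rm all}\le\Delta$ is the smallest gap between any two arms of any player. Kong et al. (2024) state their second term with a gap that may exceed $\Delta$.

## 2 RELATED WORK

Liu et al. (2020) introduce blocking triplets and bound how often each one occurs. Sankararaman et al. (2021) prove a lower bound, linear in $N$, for decentralized serial dictatorships. Kong et al. (2024) obtain a player-optimal guarantee with an $N^2$ term for a different algorithm, and Wang et al. (2022) extend UCB-GS to arms with capacities.

The closest work is Anonymous (2026). We take from it the linear program (1), the separate treatment of the target's own blocking pair, and the insight that one arm outside the stable matching suffices. The summation of inverse squared gaps is also theirs. Their analysis under the α-condition (their Appendix J.5) follows displaced players and counts ranks below a stable arm, and we use both devices. Our new ingredient is the cover in Proposition 4.

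The matching tools are classical. Our next arms and Lemma 7 come from the theory of rotations (Irving & Leather, 1986; Gusfield & Irving, 1989), and we borrow the word "desires" from Erdil & Ergin (2008). The comparison of set sizes is the argument behind Knuth's decomposition lemma (see Roth & Sotomayor, 1990, Chapter 2). Gonczarowski & Thomas (2022) and Bampis et al. (2024) use rotations to certify that a stable matching is extremal. We use the same structure to locate a blocking pair in every matching that causes regret.

## 3 PRELIMINARIES

**Problem setting.** The players form the set $[N]=\{1,\dots,N\}$, and the arms form a set $\mathcal A$ of size $K\ge\max\{N,2\}$. Whenever player $j$ is assigned arm $a$, it observes an independent reward from a fixed distribution on $[0,1]$ with unknown mean $\mu_{j,a}$. Each player's means are distinct. We write $a\succ_j b$ for $\mu_{j,a}>\mu_{j,b}$, and $a\succeq_j b$ if $a=b$ is also allowed. Every arm has a known strict ranking of the players.

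A matching is an injection $m:[N]\to\mathcal A$, and $j$ is the *holder* of $m(j)$. A pair $(j,a)$ *blocks* $m$ if $a\succ_j m(j)$ and $a$ either has no holder or prefers $j$ to its holder. Matchings without blocking pairs are *stable*. There is a stable matching $\underline m$, called *player-pessimal*, such that $m(j)\succeq_j\underline m(j)$ for every stable $m$ and every $j$ (Roth & Sotomayor, 1990, Chapter 2).

Fix a target player $i$ and a horizon $T\ge2$, and let $m_t$ be the matching chosen in round $t$. The regret gaps and the regret are
$$\Delta_{i,b}=\mu_{i,\underline m(i)}-\mu_{i,b},\qquad R_i(T)=\mathbb E\sum_{t=1}^T\Delta_{i,m_t(i)}.$$

**Definition 1** (Minimum reward gap). $\Delta$ is the smallest difference in mean between two consecutively ranked arms among the top $\min\{N+1,K\}$ arms of any player.

**UCB-GS.** Let $N_{j,a}(t)$ and $\widehat\mu_{j,a}(t)$ be the number and the average of the rewards that $j$ has received from $a$ by the end of round $t$. Put $r_t(u)=\sqrt{3\log t/(2u)}$ and
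$$U_{j,a}(t)=\widehat\mu_{j,a}(t-1)+r_t\big(N_{j,a}(t-1)\big),$$
with $U_{j,a}(t)=+\infty$ for an unobserved pair. In round $t$, players rank arms by these indices, and $m_t$ is the output of player-proposing GS. We use only that $m_t$ is stable for the submitted rankings (Gale & Shapley, 1962).

**Blocking triplets and the existing regret bound.** For $a\succ_j b$, let $B_{j,a,b}$ be the set of matchings $m$ such that $m(j)=b$ and $(j,a)$ blocks $m$. The triplet $(j,a,b)$ has *blocking arm* $a$, *assigned arm* $b$, and gap $\Delta_{j,a,b}=\mu_{j,a}-\mu_{j,b}$. Appendix A proves the following standard estimate.

**Lemma 2** (Liu et al., 2020). *The expected number of rounds $t\le T$ with $m_t\in B_{j,a,b}$ is at most $5+6\log T/\Delta_{j,a,b}^2$.*

Following Anonymous (2026), introduce one variable for each matching and define
$$
\begin{aligned}
\Gamma_i(T)=\max_{x\ge0}\quad&\sum_m\Delta_{i,m(i)}\,x_m\\
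\text{subject to}\quad&\sum_{m\in B_{j,a,b}}x_m\le5+\frac{6\log T}{\Delta_{j,a,b}^2}\quad\text{whenever }a\succ_j b,\qquad\sum_m x_m\le T.
\end{aligned}\tag{1}
$$
Their Theorem 8 states that $R_i(T)\le\Gamma_i(T)\le O(K\log T/\Delta+N^2\log T/\Delta^2)$.

## 4 REGRET GUARANTEES

### 4.1 One-to-One Markets

The following result contains that theorem, including its bound on the linear program.

**Theorem 3.** *In every market and for every player $i$,*
$$R_i(T)\le\Gamma_i(T)\le(5+6\log T)\left(\frac{K-1}{\Delta}+\frac{\pi^2N}{3\Delta^2}\right)=O\!\left(\frac{K\log T}{\Delta}+\frac{N\log T}{\Delta^2}\right).$$

We seek a small family of triplets that covers all matchings with positive regret gap. A first attempt is to use $\underline m(j)$ as the only blocking arm of each player $j$. To see why this fails, take two players with $a_1\succ_1a_3\succ_1a_2$ and $a_2\succ_2a_1\succ_2a_3$. Let $a_1$ prefer player 2 and $a_2$ prefer player 1. The only stable matching gives $a_j$ to player $j$. If the players swap arms, the only blocking pair is $(1,a_3)$.

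One more blocking arm per player is always enough. Let $S$ be the set of the $N$ arms used by $\underline m$. Say that an arm $a$ *desires* player $j$ if $a\notin S$, or if $a$ strictly prefers $j$ to its holder under $\underline m$. Since $\underline m$ is stable,
$$a\text{ desires }j\quad\Longrightarrow\quad\underline m(j)\succ_j a.\tag{2}$$
The *next arm* $s(j)$ is $j$'s favorite among the arms that desire $j$. If there are none, $s(j)$ is undefined, and we omit the pairs and terms that involve it. In the example, $s(1)=a_3$.

**Proposition 4.** *For every player $i$, there is a set $S^+\supseteq S$ of at most $N+1$ arms such that each matching $m$ with $\underline m(i)\succ_i m(i)$ lies in at least one of the following classes.*

1. *The pair $(i,\underline m(i))$ blocks $m$.*
2. *The pair $(j,\underline m(j))$ blocks $m$ for some $j$ with $m(j)\in S^+$.*
3. *The pair $(j,s(j))$ blocks $m$ for some $j$ with $m(j)\in S$.*

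To find $S^+$, start at $i$ and repeatedly move to the player who holds the current player's next arm under $\underline m$. This path ends, because a cycle would produce a stable matching worse than $\underline m$. We add the last player's next arm to $S$. If some matching avoided all three classes, a counting argument would force the path to continue (Appendix B.1).

The assigned arms in the last two classes lie in small sets, and this makes their gaps grow linearly.

**Lemma 5.** *Let $a\in\{\underline m(j),s(j)\}$, and let $E\supseteq S\cup\{a\}$ be a set of at most $N+1$ arms. List the arms of $E$ that $j$ ranks below $a$ as $b_1\succ_j b_2\succ_j\cdots$. Then $\Delta_{j,a,b_h}\ge h\Delta$ for every $h$.*

In the first class the regret gap equals the triplet gap, so each assigned arm costs $O(\log T/\Delta)$. The other classes involve at most $2N$ blocking pairs. By Lemma 5, each costs $O(\sum_h\log T/(h\Delta)^2)=O(\log T/\Delta^2)$. Appendix B.2 proves the lemma and carries out this sum.

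### 4.2 Many-to-One Markets

Now let each arm $a$ hold up to $c_a\ge1$ players, where $\sum_a c_a\ge N$. We keep $K\ge2$ but allow $K<N$. A pair $(j,a)$ blocks $m$ if $a\succ_j m(j)$ and $a$ has a free place or prefers $j$ to one of its holders. UCB-GS runs GS with these capacities. The definitions of $\underline m$, $\Delta$, $R_i$ and $\Gamma_i$ are otherwise unchanged.

**Theorem 6.** *The bounds of Theorem 3 hold in every such many-to-one market.*

Anonymous (2026, Theorem 10) obtains this order under an α-condition. No such condition is needed here, because Proposition 4 concerns only rankings and still applies after each arm is split into seats. Appendix C gives the reduction.

## 5 CONCLUSION

The regret of UCB-GS is controlled by two blocking arms per player: its pessimal stable arm and its next arm. This observation shortens the analysis and makes the bound linear in $N$ for all strict preferences. The argument relies on the absence of cycles at the pessimal stable matching. It therefore does not address player-optimal regret, which can be linear in $T$ under UCB-GS (Liu et al., 2020).

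## A PROOF OF LEMMA 2

This is the usual UCB argument. Put $d=\Delta_{j,a,b}$ and $n=\lfloor6\log T/d^2\rfloor+1$. Each round with $m_t\in B_{j,a,b}$ increases $N_{j,b}$, so at most $n$ such rounds have $N_{j,b}(t-1)<n$.

In any other such round, the radius $r=r_t(N_{j,b}(t-1))$ satisfies $2r<d$. Also $U_{j,b}(t)\ge U_{j,a}(t)$, since otherwise $(j,a)$ would block $m_t$ under the submitted rankings. Hence
$$U_{j,a}(t)<\mu_{j,a}\qquad\text{or}\qquad\widehat\mu_{j,b}(t-1)>\mu_{j,b}+r,\tag{3}$$
because if both fail, then $U_{j,b}(t)\le\mu_{j,b}+2r<\mu_{j,a}\le U_{j,a}(t)$.

By Hoeffding's (1963) inequality, the average of the first $u$ rewards of a pair deviates from its mean by more than $r_t(u)$ in a given direction with probability at most $e^{-2u\,r_t(u)^2}=t^{-3}$. A union bound over $1\le u<t$ shows that each event in (3) has probability at most $t^{-2}$. The expected number of rounds is therefore at most $n+\pi^2/3\le5+6\log T/d^2$. □

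## B PROOF OF THE ONE-TO-ONE REGRET BOUND

### B.1 The Path of Next Arms

Draw an arrow $j\to j'$ whenever $s(j)=\underline m(j')$. Each player has at most one outgoing arrow.

**Lemma 7** (No rotation is exposed in $\underline m$). *The arrows contain no cycle.*

*Proof.* Given a cycle, set $\nu(j)=s(j)$ for the players on it and $\nu(j)=\underline m(j)$ for all others. Then $\nu$ is a matching onto $S$, and each arm that changes holder gets one it prefers. So if $(j,a)$ blocks $\nu$, then $a$ desires $j$, which gives $\underline m(j)\succ_j s(j)\succeq_j a$. This contradicts $a\succ_j\nu(j)$, and hence $\nu$ is stable. But by (2), the players on the cycle are worse off under $\nu$ than under the pessimal stable matching $\underline m$, which is impossible. □

*Proof of Proposition 4.* Follow the arrows from $i$. By Lemma 7, this path ends at a player $q$ with no outgoing arrow. Let $S^+=S\cup\{s(q)\}$, or $S^+=S$ if $s(q)$ is undefined. Then $S^+$ contains the next arm of every player on the path who has one.

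Suppose that $\underline m(i)\succ_i m(i)$ and that $m$ lies in none of the three classes. Define
$$W=\{\,j:\ m(j)\in S^+\text{ and }m(j)\text{ desires }j\,\}.$$

*Step 1. The set $W$ contains $i$ and holds the same arms in both matchings.* Let $j\in W\cup\{i\}$. Then $\underline m(j)\succ_j m(j)$, by (2) or by assumption. Since $m$ is outside the first two classes, $(j,\underline m(j))$ does not block $m$. So under $m$, the arm $\underline m(j)$ has a holder whom it prefers to $j$, and this holder belongs to $W$. Thus $\underline m(W\cup\{i\})\subseteq m(W)$. Both maps are injective, so comparing sizes gives
$$i\in W\qquad\text{and}\qquad m(W)=\underline m(W)\subseteq S.$$

*Step 2. Each player of $W$ on the path has an arrow into $W$.* Let $j$ be such a player. Since $m(j)$ desires $j$, the arm $s(j)$ is defined, lies in $S^+$, and satisfies $s(j)\succeq_j m(j)$. Since $m(j)\in S$ and $m$ is outside the third class, $(j,s(j))$ does not block $m$. So under $m$, the arm $s(j)$ is held by $j$ or by a player it prefers to $j$. In both cases it desires that holder. Hence $s(j)\in m(W)=\underline m(W)$, as claimed.

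Starting from $i\in W$, Step 2 shows that every player on the path lies in $W$ and has an outgoing arrow. This contradicts the choice of $q$. □

### B.2 Summing the Triplet Constraints

*Proof of Lemma 5.* Every arm outside $S$ desires $j$, so $j$ ranks no such arm above $s(j)$ or $\underline m(j)$. Thus, if $a$ is $j$'s $r$-th choice, then $E$ contains $j$'s first $r$ choices. It also contains $b_1,\dots,b_h$, so $r+h\le|E|\le\min\{N+1,K\}$. By Definition 1, each of the $h$ consecutive gaps between ranks $r$ and $r+h$ is at least $\Delta$. The claim follows because $b_h$ has rank at least $r+h$. □

*Proof of Theorem 3.* Let $x_m$ be the expected number of rounds that select $m$. By Lemma 2, this vector is feasible for (1), and its value is $R_i(T)$. Hence $R_i(T)\le\Gamma_i(T)$.

Now let $x$ be any feasible vector, and put $L=5+6\log T$. All gaps are at most one, so
$$\sum_{m\in B_{j,a,b}}x_m\le\frac{L}{\Delta_{j,a,b}^2}.$$
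Only matchings with $\underline m(i)\succ_i m(i)$ contribute positively to the objective, and Proposition 4 covers them.

A matching in the first class with $m(i)=b$ lies in $B_{i,\underline m(i),b}$, whose gap is $\Delta_{i,b}$. Lemma 5 with $E=S\cup\{b\}$ gives $\Delta_{i,b}\ge\Delta$. This class therefore contributes at most
$$\sum_{b:\,\Delta_{i,b}>0}\Delta_{i,b}\cdot\frac{L}{\Delta_{i,b}^2}\le\frac{(K-1)L}{\Delta}.$$

For each player $j$, take $(a,E)=(\underline m(j),S^+)$ for the second class and $(a,E)=(s(j),S\cup\{s(j)\})$ for the third. Regret gaps are at most one. So by Lemma 5, the matchings blocked by $(j,a)$ with $m(j)\in E$ contribute at most
$$\sum_{b\in E:\ a\succ_j b}\frac{L}{\Delta_{j,a,b}^2}\le\sum_{h\ge1}\frac{L}{(h\Delta)^2}=\frac{\pi^2L}{6\Delta^2}.$$
There are at most $2N$ such terms. Adding them to the contribution of the first class proves the theorem. □

## C PROOF OF THE MANY-TO-ONE REGRET BOUND

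GS with capacities returns a matching that is stable for the submitted rankings, so the proof of Lemma 2 is unchanged. It remains to transfer Proposition 4 and Lemma 5.

Split each arm $a$ into $c_a$ numbered seats, each with $a$'s ranking of the players. Players rank seats first by arm and then prefer lower numbers. Write $\rho(e)$ for the arm of seat $e$. Given a matching $m$, let $\widetilde m$ place the holders of each arm in its first seats, in that arm's order of preference.

If $(j,e)$ blocks $\widetilde m$, then $(j,\rho(e))$ blocks $m$. Indeed, the seats of $m(j)$ that $j$ prefers to its own are held by higher-ranked players, so $\rho(e)\ne m(j)$. Hence $\rho(e)\succ_j m(j)$, and $e$ is a free place or has a holder ranked below $j$.

A matching $m$ is stable if and only if $\widetilde m$ is stable (Roth & Sotomayor, 1989, Lemma 1). Moreover, every stable seat matching has the form $\widetilde m$, since otherwise some player would block with an earlier seat of its own arm. The player-pessimal stable seat matching is thus $\widetilde m$ for a stable $m$ that gives no player a better arm than $\underline m$ does. This forces $m=\underline m$.

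Apply Proposition 4 to the seat market, and let $S$, $S^+$ and $s(j)$ now denote the images under $\rho$ of the corresponding seats. Then $S\subseteq S^+$, $|S|\le N$ and $|S^+|\le N+1$. If $\underline m(i)\succ_i m(i)$, the same relation holds between the corresponding seats. Since blocking pairs project to blocking pairs, Proposition 4 holds as stated in the many-to-one market.

Finally, all seats of an arm outside $S$ desire every player $j$. So $j$ ranks no such arm above $s(j)$ or $\underline m(j)$, and the proof of Lemma 5 applies. The calculation in Appendix B.2 now proves Theorem 6. □
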